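# A SHORT PROOF OF CONSISTENCY OF TWO SCORE MATCHING FILTERS FOR LINEAR GAUSSIAN SYSTEMS WITH A CORRECTLY SPECIFIED PRECISION MODEL

Claude

*Autonomous unpublished manuscript*

ABSTRACT. We give a short proof of the theorem of Turčičová, Mandel and Eben that the score matching ensemble filter with Gaussian resampling converges to the Kalman filter at every fixed time as the ensemble grows. The system is linear and Gaussian, and its forecast precision matrices are assumed to exist and to lie in the span of linearly independent symmetric design matrices. The proof rests on the law of large numbers for standard normal vectors and on two trace identities. Under the same assumptions, it extends to the score matching filter with perturbed observations, whose convergence was left open.

*2020 Mathematics Subject Classification.* 62F12, 62H12, 62M20.

*Key words and phrases.* Score matching, ensemble filter, precision matrix, large ensemble limit.

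## 1. Introduction.

Ensemble filters replace the forecast covariance of the Kalman filter by an estimate computed from simulated states. A basic test of such a method is whether it recovers the Kalman filter for a linear Gaussian system when the ensemble size $N$ tends to infinity.

Turčičová, Mandel and Eben [9] proposed filters in which the forecast precision matrix is a linear combination of given design matrices, with coefficients estimated by score matching [4, 5]. Their main result [9, Theorem 4.1] is that the version with Gaussian resampling (SMEF-GR) passes this test when the linear model is correct and nondegenerate. Their proof views the forecast ensemble as a sample from an exponential family with a random parameter. It needs a weak law of large numbers for triangular arrays, analyticity of Laplace transforms, the consistency theory of score matching for exponential families, and a passage to canonical parameters and back [9, Sections 2 and 3, Appendices A and B].

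In this paper, we prove the theorem without these tools. The members of a forecast ensemble have the form $c+F\xi_i$, where the $\xi_i$ are independent standard normal vectors and $c,F$ are random but common to all members. Hence $c$ and $F$ factor out of the sample moments, and the law of large numbers is needed only for the $\xi_i$. The rest of the argument is deterministic.

The argument never conditions on the past, so $c$ and $F$ may depend on the $\xi_i$ themselves. For this reason it also covers, under the same assumptions, the filter with perturbed observations (SMEF), whose members are in general neither independent nor normal. Convergence of that filter is left open in [9, Section 4.2], and we are not aware of an earlier proof.

The ingredients are known. Induction in time combined with continuity of the Kalman update is used in [9], and earlier by Kwiatkowski and Mandel [6] for square root filters in which only the initial ensemble is random. Their argument is the closest to ours. The affine form of a normal sample is classical, and it appears in [9] as the implementation of resampling. The two trace identities express the positivity and unbiasedness of the score matching equations, as in Forbes and Lauritzen [4, Sections 3 and 4]. Sharing random numbers between ensemble sizes follows [8].

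For the Ensemble Kalman filter, convergence is proved in [7, 8] with the help of $L^p$ bounds; see also [2] and the comments on it in [8]. Quantitative results that treat the ensemble moments as random perturbations of the Kalman recursion are in [1], with resampling, and in [3]. These works do not treat the score matching estimator.

Section 2 introduces the estimator and proves the one lemma that we need. Section 3 applies it to the two filters, and Section 4 discusses the limits of the results.

## 2. Score matching estimation.

**2.1. Notation.** All limits are for $N\to\infty$, with the dimensions and the time fixed. Dependence on $N$ is suppressed. The sample mean and sample covariance of $X_1,\dots,X_N\in\mathbb R^n$ are

$$
\bar X=\frac1N\sum_{i=1}^N X_i,\qquad S=\frac1N\sum_{i=1}^N (X_i-\bar X)(X_i-\bar X)^\top .
$$

We write $[B,C]$ for matrices placed side by side and $(u;v)$ for stacked column vectors.

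**2.2. SME for a linear model of the precision matrix.** Given symmetric $n\times n$ design matrices $A_1,\dots,A_r$, put

$$
Q(b)=\sum_{k=1}^r b_kA_k,\qquad G(S)=\big[\operatorname{tr}(SA_kA_l)\big]_{k,l=1}^r,\qquad g=\big[\operatorname{tr}A_k\big]_{k=1}^r .
$$

The score matching estimator (SME) of $(\mu,\beta)$ in the model $\mathcal N_n(\mu,Q(\beta)^{-1})$ is $(\bar X,\hat\beta)$, where

$$
\hat\beta=G(S)^{-1}g, \tag{1}
$$

provided that $G(S)$ is invertible. The filters in [9] are specified by this formula, so we take it as a definition. Nothing from its derivation is used.

**2.3. Consistency of SME for affine ensembles.**

**Lemma 2.1.** *Let $A_1,\dots,A_r$ be linearly independent, and let $\Sigma$ be positive definite with $\Sigma^{-1}=Q(\beta)$. Let $\xi_1,\xi_2,\dots$ be independent $\mathcal N_d(0,I_d)$ vectors. Suppose that, almost surely, an ensemble is defined for all large $N$ and satisfies*

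$$
X_i=c+F\xi_i\quad(i=1,\dots,N),\qquad c\to\mu,\qquad FF^\top\to\Sigma. \tag{2}
$$

*Here $c\in\mathbb R^n$ and $F\in\mathbb R^{n\times d}$ are random and may depend on $N$ and on $\xi_1,\xi_2,\dots$, but not on $i$. Then, almost surely, $G(S)$ is invertible and $Q(\hat\beta)$ is positive definite for all large $N$, and*

$$
\big(\bar X,\ \hat\beta,\ Q(\hat\beta)^{-1}\big)\to(\mu,\beta,\Sigma).
$$

*Proof.* By the strong law of large numbers, almost surely $\bar\xi\to0$ and

$$
S_\xi=\frac1N\sum_{i=1}^N\xi_i\xi_i^\top-\bar\xi\,\bar\xi^\top\to I_d .
$$

Fix an outcome for which these limits and (2) hold. The matrix $F$ stays bounded, because the sum of its squared entries is $\operatorname{tr}(FF^\top)$. Therefore,

$$
\bar X=c+F\bar\xi\to\mu,\qquad S=FS_\xi F^\top=FF^\top+F(S_\xi-I_d)F^\top\to\Sigma. \tag{3}
$$

For $b\ne0$, the matrix $Q(b)$ is symmetric and nonzero. Cyclic invariance of the trace gives

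$$
b^\top G(\Sigma)b=\operatorname{tr}\big(Q(b)\Sigma Q(b)\big)>0,\qquad
G(\Sigma)\beta=\big[\operatorname{tr}(\Sigma A_k\Sigma^{-1})\big]_{k=1}^r=g .
$$

Thus $G(\Sigma)$ is invertible and $\beta=G(\Sigma)^{-1}g$. By (3), $G(S)$ is invertible for large $N$ and $\hat\beta\to\beta$. Finally, $Q(\hat\beta)\to\Sigma^{-1}$, so $Q(\hat\beta)$ is positive definite for large $N$ and its inverse tends to $\Sigma$. $\square$

## 3. Filtering.

**3.1. State space model and filtering.** The state and the observations follow

$$
X_t=MX_{t-1}+e_t^X,\qquad Y_t=HX_t+e_t^Y,\qquad t\ge1,
$$

where $X_0\sim\mathcal N_n(\mu_0,\Sigma_0)$, $e_t^X\sim\mathcal N_n(0,\Psi)$ and $e_t^Y\sim\mathcal N_m(0,R)$ are all independent. The matrix $R$ is positive definite, while $\Sigma_0$ and $\Psi$ may be singular. The data $y_1,y_2,\dots$ are fixed.

The exact forecast and analysis distributions are normal, with parameters given by the Kalman filter. Starting from $(\mu_0^a,\Sigma_0^a)=(\mu_0,\Sigma_0)$ and writing $Q_t^f=(\Sigma_t^f)^{-1}$, we have

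$$
\mu_t^f=M\mu_{t-1}^a,\qquad \Sigma_t^f=M\Sigma_{t-1}^aM^\top+\Psi, \tag{4}
$$

$$
\Sigma_t^a=\big(Q_t^f+H^\top R^{-1}H\big)^{-1},\qquad
\mu_t^a=\Sigma_t^a\big(Q_t^f\mu_t^f+H^\top R^{-1}y_t\big). \tag{5}
$$

**Assumption 3.1.**

(a) For every $t\ge1$, $\Sigma_t^f$ is invertible and $Q_t^f=Q(\beta_t)$ for some $\beta_t\in\mathbb R^r$.

(b) The design matrices are linearly independent.

**Remark 1.** The hypotheses of [9, Theorem 4.1] imply Assumption 3.1. Part (a) is among them. In place of (b), that theorem requires $\mathbb E\big(D(X_t^f)^\top D(X_t^f)\big)$ to be invertible, where $D(x)=[I_n,-A_1x,\dots,-A_rx]$. If $Q(b)=0$, then $D(x)(0;b)=-Q(b)x=0$ for every $x$. Thus $(0;b)$ lies in the kernel of this invertible matrix, and $b=0$. The further hypotheses in [9] are not needed: the Markov property of $X_0$, sparsity of $M$ and $H$, and invertibility of the estimated precision matrix.

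**3.2. The filter with Gaussian resampling.** We state [9, Algorithm 1] with its random draws written out. Let $\zeta_{ti}$ and $v_{ti}$, for $t\ge0$ and $i\ge1$, be independent $\mathcal N_n(0,I_n)$ vectors.

**Algorithm 1 (SMEF-GR).** Put $(\hat\mu_0^a,\hat\Sigma_0^a)=(\mu_0,\Sigma_0)$ and generate the initial ensemble by (8) with $t=0$. For $t\ge1$ and $i=1,\dots,N$:

1. **Forecast step:**
$$
X_{ti}^f=MX_{t-1,i}^a+\Psi^{1/2}v_{ti}. \tag{6}
$$

2. **Analysis step:** Let $(\bar X_t^f,\hat\beta_t)$ be the SME (1) of the forecast ensemble. Set $\hat Q_t^f=Q(\hat\beta_t)$ and
$$
\hat\Sigma_t^a=\big(\hat Q_t^f+H^\top R^{-1}H\big)^{-1},\qquad
\hat\mu_t^a=\hat\Sigma_t^a\big(\hat Q_t^f\bar X_t^f+H^\top R^{-1}y_t\big). \tag{7}
$$

3. **Resampling:** With any $n\times n$ factor $B_t$ chosen as a measurable function of $\hat\Sigma_t^a$, set
$$
X_{ti}^a=\hat\mu_t^a+B_t\zeta_{ti},\qquad B_tB_t^\top=\hat\Sigma_t^a. \tag{8}
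$$

The vectors $\zeta_{t1},\dots,\zeta_{tN}$ are independent of everything computed before step 3. Hence (8) is, conditionally, a sample from $\mathcal N_n(\hat\mu_t^a,\hat\Sigma_t^a)$, as required in [9]. A cycle is well defined if the inverses in (1) and (7) exist and $\hat\Sigma_t^a$ is positive definite.

**Theorem 3.2 (SMEF-GR).** *Let Assumption 3.1 hold and let $t\ge1$. Almost surely, for all large $N$ the first $t$ cycles of Algorithm 1 are well defined and $\hat Q_t^f$ is positive definite. Moreover, almost surely and hence in probability,*

$$
\big(\bar X_t^f,\ \hat\beta_t,\ (\hat Q_t^f)^{-1}\big)\to\big(\mu_t^f,\beta_t,\Sigma_t^f\big), \tag{9}
$$

$$
\big(\hat\mu_t^a,\hat\Sigma_t^a\big)\to\big(\mu_t^a,\Sigma_t^a\big). \tag{10}
$$

*Proof.* At time $0$, (10) holds with equality. Suppose that, almost surely, the first $t-1$ cycles are well defined for large $N$ and (10) holds at time $t-1$. By (6) and (8), $X_{ti}^f=c+F\xi_i$ with

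$$
c=M\hat\mu_{t-1}^a,\qquad F=[MB_{t-1},\ \Psi^{1/2}],\qquad \xi_i=(\zeta_{t-1,i};v_{ti}).
$$

By (4), $c\to\mu_t^f$ and $FF^\top=M\hat\Sigma_{t-1}^aM^\top+\Psi\to\Sigma_t^f$. Lemma 2.1 shows that $\hat Q_t^f$ exists and is positive definite for large $N$, so that cycle $t$ is well defined, and it gives (9). Passing to the limit in (7) and comparing with (5) gives (10). $\square$

**Remark 2.** The almost sure statement refers to runs that share their random numbers across ensemble sizes. Convergence in probability to a constant depends only on the distribution for each $N$, so it holds however the samples are generated. The probability that one of the first $t$ cycles is undefined tends to zero, so any convention may be adopted on that event. Together with Remark 1, this proves [9, Theorem 4.1] in full.

**3.3. The filter with perturbed observations.** The same lemma applies to [9, Algorithm 2]. Let $w_{ti}$ be $\mathcal N_m(0,I_m)$ vectors, independent of each other and of the draws above.

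**Algorithm 2 (SMEF).** Proceed as in Algorithm 1, but for $t\ge1$ replace step 3 by

$$
X_{ti}^a=\hat\Sigma_t^a\Big(\hat Q_t^fX_{ti}^f+H^\top R^{-1}\big(y_t+R^{1/2}w_{ti}\big)\Big). \tag{11}
$$

**Theorem 3.3 (SMEF).** *Under Assumption 3.1, the conclusions of Theorem 3.2 hold for Algorithm 2. In addition, for each $t$, the sample mean and sample covariance of the analysis ensemble converge almost surely to $\mu_t^a$ and $\Sigma_t^a$.*

*Proof.* Collect the draws of member $i$ in $z_{ti}=(\zeta_{0i};v_{1i};w_{1i};\dots;v_{ti};w_{ti})$. For fixed $t$, these are independent standard normal vectors. We add to the induction the claim that, almost surely, for large $N$,

$$
X_{ti}^a=c_t+C_tz_{ti},\qquad\text{where}\quad c_t\to\mu_t^a,\quad C_tC_t^\top\to\Sigma_t^a, \tag{12}
$$

and $c_t,C_t$ do not depend on $i$. At time $0$, take $c_0=\mu_0$ and $C_0=B_0$.

Given (12) at time $t-1$, we have $X_{ti}^f=Mc_{t-1}+F\xi_i$ with $F=[MC_{t-1},\Psi^{1/2}]$ and $\xi_i=(z_{t-1,i};v_{ti})$. By (4), $Mc_{t-1}\to\mu_t^f$ and $FF^\top\to\Sigma_t^f$. As before, Lemma 2.1 yields the conclusions of Theorem 3.2 at time $t$. Substitution into (11) gives $X_{ti}^a=c_t+C_tz_{ti}$ with

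$$
c_t=\hat\Sigma_t^a\big(\hat Q_t^fMc_{t-1}+H^\top R^{-1}y_t\big),\qquad
C_t=\hat\Sigma_t^a\big[\hat Q_t^fF,\ H^\top R^{-1/2}\big].
$$

By (5), $c_t\to\mu_t^a$ and

$$
C_tC_t^\top\to\Sigma_t^a\big(Q_t^f\Sigma_t^fQ_t^f+H^\top R^{-1}H\big)\Sigma_t^a=\Sigma_t^a .
$$

This proves (12) at time $t$. The last assertion follows from (12) by the computation (3), which uses no assumption on the precision matrix. $\square$

## 4. Discussion and conclusion.

Under Assumption 3.1, both filters are consistent for the same two reasons. Their ensembles are affine images of independent noise, and formula (1) is continuous and exact at the true covariance. The results concern fixed dimension, fixed time, linear dynamics and a correctly specified precision model. The continuity theorem for general exponential families [9, Theorem 2.7] is neither used nor reproved here.

The obstacle to the analysis of SMEF named in [9] is the lack of an $L^p$ bound on $(\hat Q_t^f)^{-1}$. The following example shows that no such bound holds in general. Take $n=m=3$, $M=H=R=\Sigma_0=I_3$, $\Psi=0$, $A_1=I_3$ and $A_2=\operatorname{diag}(-2,-1,3)$. Then $Q_t^f=tI_3$, so Assumption 3.1 holds. For $N\ge2$, the diagonal entries $s_1,s_2,s_3$ of the first forecast sample covariance are independent, each distributed as $\chi^2_{N-1}/N$. Solving (1) with $g=(3,0)^\top$ gives

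$$
\hat Q_1^f=\frac{3\operatorname{diag}\big(15s_3-s_2,\ 2s_1+12s_3,\ 10s_1+4s_2\big)}{s_1s_2+25s_1s_3+16s_2s_3}.
$$

The first entry of $(\hat Q_1^f)^{-1}$ has a simple pole along the plane $s_2=15s_3$, and $(s_1,s_2,s_3)$ has a positive continuous density on $(0,\infty)^3$. Hence $\mathbb E\|(\hat Q_1^f)^{-1}\|=\infty$ for every $N\ge2$. In particular, (9) cannot be strengthened to convergence in $L^1$ for either filter without further assumptions.
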